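# A Short Proof of the Regret Bound for Adversarial Contextual MDPs with Online Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Levy, Cohen, Cassel and Mansour (2023) for their OMG-CMDP! algorithm. The algorithm, the assumptions and the tuning are unchanged. The proof uses the log-loss guarantee directly, as a bound on a likelihood ratio. It needs no Hellinger distance, and its only probabilistic tool is Markov's inequality. With a different tuning, the same proof gives regret

$$O\Big(\sqrt{HT|S||A|\,\mathcal R^{\rm sq}}+H^{2}\sqrt{T|S||A|\,(\mathcal R^{\log}+\log(2/\delta))}\Big)$$

with probability $1-\delta$. Here $T$ is the number of episodes, $H$ the horizon, $S$ and $A$ the state and action spaces, and $\mathcal R^{\rm sq},\mathcal R^{\log}$ the regrets of the two regression oracles. The original bound has the factor $H^{2.5}$ in both terms.

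## 1. Introduction

In many reinforcement learning problems, the environment changes between episodes according to side information that the learner can see. A Contextual Markov Decision Process (CMDP; Hallak et al., 2015) models this by attaching an MDP to every *context*. A context may never repeat, so the learner has to generalize across contexts, usually by regression over given classes of rewards and dynamics.

For adversarial contexts, Levy et al. (2023) reduced this problem to online regression. Their algorithm, OMG-CMDP!, predicts the MDP of the current context and then maximizes the predicted return plus a log-barrier on the occupancy measure. Their main theorem bounds its regret, with probability at least $1-\delta$, by

$$\widetilde O\Big(H^{2.5}\sqrt{T|S||A|\,(\mathcal R^{\rm sq}+\mathcal R^{\log}+H\log\delta^{-1})}\Big).\tag{1}$$

The difficulty is that the barrier enforces exploration under the *predicted* dynamics, while the oracles are accurate along trajectories of the *true* dynamics.

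**Contributions.** We prove this theorem from two short lemmas. Lemma 1 compares the true mean of one statistic of an episode with the predicted mean of another. Lemma 2 is the standard consequence of the barrier's optimality condition. We choose the two statistics so that their difference, on every trajectory, is the reward oracle's excess loss minus the squared prediction error, up to scaling. The negative term cancels the second-order term of Lemma 1, so we never have to bound the prediction error itself. The improved dependence on $H$ comes with no extra work.

**Comparison with Levy et al. (2023).** Theirs is the only earlier proof of the theorem that we know of. It splits the regret into three sums and controls them with the following tools:

1. The barrier's optimality condition, a value-difference lemma and AM–GM.
2. Freedman's inequality and a variance computation, for the square loss.
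3. A concentration bound from log loss to Hellinger distance (Foster et al., 2021, Lemma A.14).
4. A refined Hellinger change of measure (based on Foster et al., 2021, Lemma A.11).
5. A backward induction that lifts item 4 to value functions (Levy et al., 2024), applied separately to the reward and dynamics errors.

We keep item 1, which is their idea, and reprove what we need of it in Lemma 2. Lemma 1 and one algebraic identity replace items 2–5 and the three-way split.

**Additional Related Literature.** Foster et al. (2021) handle adversarial CMDPs with a different algorithm, based on policy covers; see also Foster and Rakhlin (2023). They use the Hellinger distance between whole trajectories. Stochastic contexts with offline oracles are studied by Levy et al. (2024), Qian et al. (2024) and Levy et al. (2026a, 2026b). The last of these uses the trajectory-level distance to obtain the optimal horizon dependence of the dynamics term in that setting. Working with trajectories avoids item 5. It still uses versions of items 3 and 4, an inequality that returns from trajectories to single transitions, and a separate guarantee for a square-loss oracle.

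The ingredients of our proof are classical. Log-loss regret is commonly read as a likelihood-ratio bound (Cesa-Bianchi and Lugosi, 2006, Chapter 9). Betting against two forecasters at once is a known way to show that they agree (Vovk, 2009). The inequality $\log(1+x)\ge x-x^2$ is used as in Cesa-Bianchi et al. (2007). Testing dynamics on the value of the next state is the idea of value-targeted regression (Ayoub et al., 2020). For contextual bandits, the reduction to online regression is due to Foster and Rakhlin (2020), and its log-barrier form appears in Foster et al. (2020).

## 2. Preliminaries: Episodic Markov Decision Process (MDP)

An MDP has finite state and action spaces $S$ and $A$, a start state $s_0$, a horizon $H$, dynamics $P$ and mean rewards $f$. At step $h=0,\dots,H-1$, a policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$. It receives a reward $r_h\in[0,1]$ with conditional mean $f(s_h,a_h)$ and moves to $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. Write $Pv(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. The value function of $\pi$ satisfies $V^\pi_H=0$ and the Bellman equation

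$$V^\pi_h(s)=\sum_a\pi_h(a\mid s)\,(f+PV^\pi_{h+1})(s,a).$$

The *occupancy measure* of $\pi$ under $P$ is $q_h(s,a)=\Pr(s_h=s,\,a_h=a)$. These measures form a polytope $\mu(P)$, and each $q\in\mu(P)$ is the occupancy measure of the policy $\pi_h(a\mid s)\propto q_h(s,a)$ (see, e.g., Zimin and Neu, 2013). We take this policy to be uniform where $q_h(s,\cdot)=0$.

A triple $(h,s,a)$ is *reachable* under $P$ if some $q\in\mu(P)$ is positive on it. For $q\in\mu(P)$, we write $\langle q,g\rangle$ for the sum of $q_h(s,a)g_h(s,a)$ over the reachable triples. There are at most $N:=H|S||A|$ of them, and $\langle q,1\rangle=H$. Operations on functions are entrywise.

## 3. Problem Setup: Adversarial Contextual MDP

A CMDP assigns to each context $c$ an MDP $\mathcal M(c)$. All of these MDPs share $S$, $A$, $s_0$ and $H$.

**Interaction protocol.** In episode $t=1,\dots,T$, an adversary that sees the past reveals a context $c_t$. Let $f_t$ and $P_t$ be the unknown mean rewards and dynamics of $\mathcal M(c_t)$, and let $\pi^\star_t$ be an optimal policy for it. The learner runs a policy $\pi_t$ in $\mathcal M(c_t)$. It observes the *path* $\tau^t=(s^t_0,a^t_0,\dots,s^t_H)$ and the rewards $r^t_0,\dots,r^t_{H-1}$. The regret is

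$$\mathcal R_T=\sum_{t=1}^T\Big(V^{\pi^\star_t}_{\mathcal M(c_t)}(s_0)-V^{\pi_t}_{\mathcal M(c_t)}(s_0)\Big).$$

### 3.1 Assumptions

The learner has two online regression oracles, one for a class $\mathcal F$ of context-dependent rewards and one for a class $\mathcal P$ of context-dependent dynamics. Before episode $t$ they make predictions. Evaluated at $c_t$, these are a function $\hat f_t:S\times A\to[0,1]$ and a transition kernel $\widehat P_t$. The assumptions are those of Levy et al. (2023).

**Assumption 1 (Realizability).** Some member of $\mathcal F$ equals $f_t$ at $c_t$ for all $t$, and some member of $\mathcal P$ equals $P_t$ at $c_t$ for all $t$.

**Assumption 2 (Oracle regret).** There are constants $\mathcal R^{\rm sq},\mathcal R^{\log}\ge0$ such that, on every sequence of $T$ episodes:

- The total square loss of the predicted rewards exceeds that of any member of $\mathcal F$ by at most $\mathcal R^{\rm sq}$.
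- The total log loss of the predicted dynamics exceeds that of any member of $\mathcal P$ by at most $\mathcal R^{\log}$.

We use the assumptions only through their immediate consequences

$$\sum_{t=1}^T\ell_t\le\mathcal R^{\rm sq},\qquad\text{where }\ \ell_t:=\sum_{h=0}^{H-1}\Big[\big(r^t_h-\hat f_t(s^t_h,a^t_h)\big)^2-\big(r^t_h-f_t(s^t_h,a^t_h)\big)^2\Big],\tag{2}$$

$$\sum_{t=1}^T\log\Lambda_t\ge-\mathcal R^{\log},\qquad\text{where }\ \Lambda_t:=\prod_{h=0}^{H-1}\frac{\widehat P_t(s^t_{h+1}\mid s^t_h,a^t_h)}{P_t(s^t_{h+1}\mid s^t_h,a^t_h)}.\tag{3}$$

The denominators in (3) are almost surely positive.

## 4. Algorithm and Main Result

**Algorithm OMG-CMDP! (Levy et al., 2023).** Given $\gamma>0$, do the following in each episode $t$.

1. Observe $c_t$ and obtain $\hat f_t$ and $\widehat P_t$ from the oracles.
2. Compute
$$\hat q^t=\operatorname*{arg\,max}_{q\in\mu(\widehat P_t)}\ \langle q,\hat f_t\rangle+\frac1\gamma\sum_{h,s,a}\log q_h(s,a).\tag{4}$$
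3. Run the policy $\pi_t$ associated with $\hat q^t$ and pass the observations to the oracles.

Following a convention given by Levy et al., the sum in (4) runs over the triples reachable under $\widehat P_t$. The uniform policy then has a finite objective, so $\hat q^t$ is positive on all of these triples.

**Theorem 1 (Regret bound).** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put*

$$B=2\mathcal R^{\rm sq}+64H^3\big(\mathcal R^{\log}+2\log(2/\delta)\big).$$

*For every $\gamma>0$, with probability at least $1-\delta$, OMG-CMDP! satisfies*

$$\mathcal R_T\le\frac{3H|S||A|T}{\gamma}+\gamma B.$$

**Corollary 1.** *Let $K=2\mathcal R^{\rm sq}+\mathcal R^{\log}+18H\log(2H/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For $\gamma=\sqrt{|S||A|T/(31H^3K)}$, we have $\mathcal R_T\le29H^{2.5}\sqrt{T|S||A|K}$.*

*(b) For $\gamma=\sqrt{3H|S||A|T/B}$, we have $\mathcal R_T\le2\sqrt{3H|S||A|TB}$.*

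**Proof.** Substitute $\gamma$ in Theorem 1. For (a), use $B\le64H^3K$ and $3\sqrt{31}+64/\sqrt{31}<29$. ∎

Part (a) is the main theorem of Levy et al., with their value of $\gamma$; they abbreviate a bound of this form as (1). Part (b) is the bound in the abstract.

## 5. Analysis

Let $\mathbb E_t$ denote expectation conditional on everything up to and including the choice of $\pi_t$. With the same past held fixed, let $\widehat{\mathbb E}_t$ denote expectation over a path generated by $\pi_t$ and the predicted dynamics $\widehat P_t$. Section 5.1 compares the two expectations, Section 5.2 bounds the regret under $\widehat{\mathbb E}_t$, and Section 5.3 combines these results.

### 5.1 Oracle Concentration Bound

**Lemma 1 (From predicted to true means).** *Fix $\eta>0$. For each episode $t$, let $X_t$ be a function of its path and let $Y_t$ be a function of its path and rewards. Suppose that both functions are determined once $\pi_t$ is chosen, and that $|\eta X_t|,|\eta Y_t|\le\frac12$ everywhere. Then, with probability at least $1-\delta$,*

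$$\sum_{t=1}^T\big(\mathbb E_tY_t-\widehat{\mathbb E}_tX_t\big)\le\sum_{t=1}^T\Big(Y_t-X_t+\eta\,(X_t^2+Y_t^2)\Big)+\frac{\mathcal R^{\log}+2\log(2/\delta)}{\eta},$$

*where the right-hand side is evaluated on the observed episodes.*

**Proof.** The factor $\Lambda_t$ is the ratio of the predicted to the true probability of $\tau^t$, because the action probabilities cancel. Hence $\mathbb E_t[\Lambda_tg]\le\widehat{\mathbb E}_tg$ for every nonnegative function $g$ of the path: the left side omits only the paths of true probability zero. Using $1+x\le e^x$, we get

$$\mathbb E_t\big[\Lambda_t(1+\eta X_t)\big]\le e^{\eta\widehat{\mathbb E}_tX_t},\qquad\mathbb E_t\big[1-\eta Y_t\big]\le e^{-\eta\mathbb E_tY_t}.$$

By the tower rule, each of the nonnegative products

$$\prod_{t=1}^T\Lambda_t(1+\eta X_t)\,e^{-\eta\widehat{\mathbb E}_tX_t},\qquad\prod_{t=1}^T(1-\eta Y_t)\,e^{\eta\mathbb E_tY_t}$$

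has expectation at most $1$. By Markov's inequality, both are at most $2/\delta$ with probability at least $1-\delta$. On this event, add their logarithms. Then (3) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give

$$-\mathcal R^{\log}+\eta\sum_{t=1}^T\Big(X_t-Y_t-\eta(X_t^2+Y_t^2)+\mathbb E_tY_t-\widehat{\mathbb E}_tX_t\Big)\le2\log(2/\delta).$$

Rearranging proves the lemma. ∎

### 5.2 Value-Difference Bound

Fix an episode and drop the index $t$. Let $V_h$ be the value function of $\pi^\star$ in the true MDP. Define the reward and dynamics errors

$$u_h(s,a)=(f-\hat f)(s,a),\qquad w_h(s,a)=(PV_{h+1}-\widehat PV_{h+1})(s,a).$$

Along a path, $u_h$ and $w_h$ stand for their values at $(s_h,a_h)$. The shortfall of the path and its squared prediction error are

$$G=V_0(s_0)-\sum_{h=0}^{H-1}f(s_h,a_h),\qquad W=\sum_{h=0}^{H-1}(u_h^2+w_h^2).$$

The regret of the episode is $\mathbb EG$.

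**Lemma 2 (Regret under the predicted dynamics).** *In every episode, $\widehat{\mathbb E}[G-\gamma W]\le2N/\gamma$.*

**Proof.** Let $q^\star$ be the occupancy measure of $\pi^\star$ under $\widehat P$. In the Bellman equation for $V_h$, substitute $f+PV_{h+1}=\hat f+u_h+w_h+\widehat PV_{h+1}$. This shows that $V$ is also the value function of $\pi^\star$ for the rewards $\hat f+u+w$ and the dynamics $\widehat P$. Thus

$$V_0(s_0)=\langle q^\star,\hat f+u+w\rangle.$$

First-order optimality in (4) gives $\langle q^\star-\hat q,\ \hat f+1/(\gamma\hat q)\rangle\le0$. Therefore

$$V_0(s_0)-\langle\hat q,\hat f\rangle\ \le\ \frac N\gamma+\Big\langle q^\star,\ u+w-\frac1{\gamma\hat q}\Big\rangle\ \le\ \frac N\gamma+\frac\gamma4\big\langle\hat q,(u+w)^2\big\rangle.\tag{5}$$

The last step uses the AM–GM inequality $x-1/y\le yx^2/4$ with $y=\gamma\hat q>0$, and then $q^\star\le1$. The same inequality with $y=\gamma$ gives

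$$-\langle\hat q,u\rangle\le\frac H\gamma+\frac\gamma4\langle\hat q,u^2\rangle.\tag{6}$$

The left sides of (5) and (6) add up to $V_0(s_0)-\langle\hat q,f\rangle=\widehat{\mathbb E}G$. The right sides add up to at most $2N/\gamma+\gamma\langle\hat q,u^2+w^2\rangle=2N/\gamma+\gamma\widehat{\mathbb E}W$. ∎

### 5.3 Regret Bound

Lemma 2 bounds the predicted mean of $G-\gamma W$, and we want the true mean of $G$. We add a mean-zero term to each, chosen so that the transition noise cancels in their difference.

**Proof of Theorem 1.** If $\gamma<1$, the claim follows from $\mathcal R_T\le HT$. So let $\gamma\ge1$ and set $\eta=1/(64\gamma H^3)$. In each episode, define the reward noise and the transition noise

$$\zeta_h=r_h-f(s_h,a_h),\qquad\xi_h=V_{h+1}(s_{h+1})-PV_{h+1}(s_h,a_h),$$

and put

$$X=G-\gamma W+2\gamma\sum_hw_h(\xi_h+w_h),\qquad Y=G+2\gamma\sum_h(w_h\xi_h+2u_h\zeta_h).$$

Both functions are determined before the episode is played, and $X$ depends only on the path.

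*Means.* Condition on the episode up to $(s_h,a_h)$. Under $\mathbb E$, both $\zeta_h$ and $\xi_h$ have mean zero. Under $\widehat{\mathbb E}$, the variable $\xi_h+w_h=V_{h+1}(s_{h+1})-\widehat PV_{h+1}(s_h,a_h)$ has mean zero. So by Lemma 2,

$$\mathbb EY=\mathbb EG,\qquad\widehat{\mathbb E}X\le2N/\gamma.\tag{7}$$

*Difference.* The excess square loss in (2) is $\ell=\sum_h(u_h^2+2u_h\zeta_h)$. Hence, on every trajectory,

$$Y-X=\gamma\sum_h\big(u_h^2-w_h^2+4u_h\zeta_h\big)=2\gamma\ell-\gamma W.\tag{8}$$

*Size.* We have $|G|\le H$ and $|u_h|,|\zeta_h|\le1$. Since $0\le V_{h+1}\le H-1$, we also have $|w_h|,|\xi_h|\le H-1$, and so $W\le H^3$. Step $h$ contributes $\gamma(2w_h\xi_h+w_h^2-u_h^2)$ to $X-G$ and $\gamma(2w_h\xi_h+4u_h\zeta_h)$ to $Y-G$. In absolute value, each contribution is at most

$$4\gamma\big(|u_h|+(H-1)|w_h|\big)\le4\gamma H\sqrt{u_h^2+w_h^2}.$$

By Cauchy–Schwarz, $|X|,|Y|\le H+4\gamma\sqrt{H^3W}\le5\gamma H^3$. Thus $|\eta X|,|\eta Y|\le\frac12$, and

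$$\eta\,(X^2+Y^2)\le\eta\,\big(4H^2+64\gamma^2H^3W\big)\le\frac1\gamma+\gamma W.\tag{9}$$

Now apply Lemma 1. The terms $\gamma W$ in (8) and (9) cancel. With (7), we obtain that with probability at least $1-\delta$,

$$\mathcal R_T-\frac{2NT}\gamma\le2\gamma\sum_{t=1}^T\ell_t+\frac T\gamma+64\gamma H^3\big(\mathcal R^{\log}+2\log(2/\delta)\big).$$

The theorem follows from (2) and $N\ge1$. ∎

## 6. Approximated Solution

Levy et al. also show that their bound survives an error of $1/(16\gamma T)$ in the objective of (4). Our proof covers this case and tolerates an error $T$ times larger. As in their argument, we compare the approximate and exact maximizers entrywise.

**Theorem 2.** *Suppose that in each episode the algorithm uses some $\hat q^t\in\mu(\widehat P_t)$ whose objective in (4) is within $1/(16\gamma)$ of the maximum. Then, under the assumptions of Theorem 1, $\mathcal R_T\le4H|S||A|T/\gamma+\gamma B$ with probability at least $1-\delta$.*

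**Proof.** Fix an episode. Let $\tilde q$ be the exact maximizer and put $x=\hat q/\tilde q$ on the reachable triples. First-order optimality of $\tilde q$ and near-optimality of $\hat q$ give, respectively, the two inequalities

$$\sum_{h,s,a}(x-1)\ \le\ \gamma\langle\tilde q-\hat q,\hat f\rangle\ \le\ \frac1{16}+\sum_{h,s,a}\log x.$$

The function $x-1-\log x$ is nonnegative, and it exceeds $1/16$ outside $[2/3,3/2]$. So every entry of $x$ lies in that interval. It follows that $\tilde q\le\frac32\hat q$ and that $\gamma\langle\tilde q-\hat q,\hat f\rangle\le\frac1{16}+N\log\frac32\le N$. Inequality (5) holds for $\tilde q$, and therefore

$$V_0(s_0)-\langle\hat q,\hat f\rangle\le\frac{2N}\gamma+\frac{3\gamma}8\big\langle\hat q,(u+w)^2\big\rangle.$$

Add (6) and use $\frac38(u+w)^2+\frac14u^2\le u^2+w^2$. This gives Lemma 2 with $3N$ in place of $2N$. The proof of Theorem 1 uses the optimality of $\hat q$ only through that lemma. ∎

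Their tuning for the approximate algorithm is $\gamma=\sqrt{|S||A|T/(62H^3K)}$. With it, Theorem 2 gives $\mathcal R_T\le40H^{2.5}\sqrt{T|S||A|K}$.

## 7. Discussion

Lemma 1 holds for any rule that chooses the policies, and the barrier enters only through Lemma 2. The proof therefore applies to any planner that keeps $\widehat{\mathbb E}[G-\gamma W]$ small. We do not claim that the factor $H^2$ in the dynamics term is optimal. The Cauchy–Schwarz step before (9) is the natural place to look for a further factor of $\sqrt H$.

## References

- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
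- D. J. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020. arXiv:2107.05745.
- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.
- A. Hallak, D. Di Castro and S. Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.
- O. Levy, A. Cohen, A. Cassel and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023. arXiv:2303.01464.
- O. Levy, A. Cassel, A. Cohen and Y. Mansour. Eluder-based regret for stochastic contextual MDPs. ICML, 2024. arXiv:2211.14932.
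- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026a.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026b.
- J. Qian, H. Hu and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS, 2024. arXiv:2405.17796.
- V. Vovk. Merging of opinions in game-theoretic probability. *Annals of the Institute of Statistical Mathematics*, 61, 2009.
- A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.
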